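# How Much Sensing Does It Take to Learn Mixed Open-loop and Closed-loop Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that pays for sensing must also pay for the sensing it does while learning. We ask how many sensing actions are needed to learn a near-optimal policy, when the learner can start from any state, take an open-loop sequence of actions, and then sense. Let $H$ be the effective horizon, $c$ the cost of sensing, and $A$ the number of control actions. Our main result is that, up to logarithmic factors, the answer is $AH/c$ for $c$ below $H^{1/2}$, $A^2H/c$ between $H^{1/2}$ and $H^{2/3}$, $A^4H/c$ between $H^{2/3}$ and $H^{3/4}$, and so on. The exponent of $A$ doubles at every threshold. In each range we prove matching upper and lower bounds, assuming fixed accuracy, a fixed and sufficiently large number of states, $c$ separated from the thresholds by a power of $H$, and $A$ between a constant and a small power of $H$. We count only sensing, and our algorithm is not computationally efficient.

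## 1 Introduction

Hansen, Barto, and Zilberstein (1997) showed how reinforcement learning can find policies that sense only when the information is worth its price. Their controller remembers the last observed state and the actions taken since, and a pruning rule limits how many of these memory states it explores. Their result concerns the policy that is eventually learned. In this paper, we ask how much sensing must be bought on the way there.

The obvious approach is to sense after every action until the transition probabilities are known. With free sensing, about $nAH/\varepsilon^2$ observed transitions are necessary and sufficient to come within $\varepsilon H$ of optimal in a problem with $n$ states (Azar, Munos, & Kappen, 2013). Previous guarantees for costly or intermittent sensing also rest on fully observed transitions (Nam, Fleming, & Brunskill, 2021; Ryabchenko & Mou, 2025), or assume a known model (Kapoor & Nair, 2026). But a good policy senses at most about $H/c$ times per horizon, and a learner might hope to be as frugal. A long open-loop sequence can accumulate many rare events and expose them to a single observation. Gate set tomography uses this effect to measure small errors in quantum devices (Nielsen et al., 2021). In that setting, Huang, Flammia, and Preskill (2022) predict all sequences of $L$ operations from a number of experiments quadratic in $L$.

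We show that a learner can be as frugal as the policy it learns, apart from a factor that depends on the number of actions in an unexpected way. Let $c=H^\beta$. Under the assumptions in the abstract, and up to logarithmic factors, the result is as follows.

| Range of $\beta$ | Sensing actions | Total paid for sensing |
|---|---|---|
| $0<\beta<1/2$ | $A\,H/c$ | $A\,H$ |
| $1/2<\beta<2/3$ | $A^2H/c$ | $A^2H$ |
| $2/3<\beta<3/4$ | $A^4H/c$ | $A^4H$ |
| $1-\frac1k<\beta<1-\frac1{k+1}$ | $A^{2^{k-1}}H/c$ | $A^{2^{k-1}}H$ |

Within each range, the total paid does not depend on the price of sensing. From one range to the next, the factor that multiplies $H$ is squared. To our knowledge, neither the upper nor the lower bounds were known.

## 2 Learning with sensing costs

The core Markov decision process (MDP) has a set $S$ of $n$ states, $A\ge2$ control actions, and rewards in $[0,1]$ with mean $r(x,a)$. The discount factor is $\gamma$, and $H=1/(1-\gamma)\ge2$. A sensing action reveals the state, takes no time, and costs $c$, where $1\le c\le H$.

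We call a sequence of control actions a *word*. Taking the word $w$ after observing $x$ leads to the memory state $xw$. Let $p(x,w,y)$ be the probability that the underlying state is then $y$, and let $g(xw)$ be the expected discounted reward collected on the way. A policy $\pi$ assigns to each observed state either a finite word followed by sensing, or an infinite word. If it assigns the finite word $w$ to $x$, then

$$V^\pi(x)=g(xw)+\gamma^{|w|}\Big[-c+\sum_y p(x,w,y)V^\pi(y)\Big].$$

The optimal value $V$ lies in $[0,H]$, since never sensing is allowed.

**Definition:** *In a trial, the learner chooses a state and a finite word. The system is placed in that state, the word is executed, and the learner senses. It is told the final state and the rewards received. The sensing complexity $N$ is the least number of adaptively chosen trials with which some learner, for every core MDP, returns with probability at least $2/3$ a policy satisfying $V^\pi\ge V-\varepsilon H$ at every state.*

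Here $0<\varepsilon\le1/10$, and the learner knows $n,A,H,c$, and $\varepsilon$. The freedom to choose the starting state is a significant assumption. Trials may have any length, but each is charged for one sensing action.

It is convenient to fold rewards and discounting into the transitions. Add absorbing states $\top$ and $\bot$, let $\bar n=n+2$, and define stochastic matrices by

$$M_a(x,y)=\gamma p(x,a,y),\quad M_a(x,\top)=(1-\gamma)r(x,a),\quad M_a(x,\bot)=(1-\gamma)(1-r(x,a)).$$

Add also a *blank* letter, whose matrix is the identity and which is skipped in execution. Let $M_w$ be the product of the matrices along $w$. Then $HM_w(x,\top)=g(xw)$. The value of a policy with finite words is $H$ times its probability of reaching $\top$, minus $c$ times the expected number of its words that end in $S$.

One trial yields a sample from $M_w(x,\cdot)$. The learner cuts the word after each control action with probability $1-\gamma$. If the word is cut, it reports $\top$ with probability equal to the last reward, and $\bot$ otherwise. If not, it reports the sensed state.

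## 3 Limiting sensing

Fix an integer $k\ge1$ and let $K=2^{k-1}$. Our learner estimates $M_w$ for words of length $1,2,4,\dots,L$, where $L=2^J$ is the least power of two that is at least $4c/\varepsilon$. There are exponentially many such words, and two observations make them manageable. All proofs are in the appendix.

The first observation is that a good policy needs only words with short descriptions. Call a word of length $2^j$ *$R$-simple* if, for each $i\le j$, cutting it into consecutive blocks of length $2^i$ produces at most $R$ different blocks. Let $\mathcal W_j$ be the set of these words, with blanks allowed. Both halves of a word in $\mathcal W_j$ belong to $\mathcal W_{j-1}$. Describing each block by its two halves shows that $\log|\mathcal W_j|=O(R\log A+JR\log R)$.

**Lemma 1:** *For fixed $n$ and $\varepsilon$, there is an $R=(\log H)^{O(1)}$ such that every core MDP has a policy with words in $\mathcal W_J$ and $V^\pi\ge V-\varepsilon H/2$.*

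The proof adapts the collision argument used for the coin problem in branching programs (Brody & Verbin, 2010; Steinberger, 2013).

The second observation is that rough estimates for short words reduce long words to polynomials of low degree. We measure an error $E$ in an estimate of $M_w$ by

$$\|E\|_w^2=\max_x\sum_y \frac{E(x,y)^2}{M_w(x,y)},$$

where $0/0=0$ and any other division by zero gives infinity. Let $D=\binom{\bar n^2(A+1)+K}{K}$ be the number of monomials of degree at most $K$ in the entries of the one-letter matrices. Set

$$m=\lceil 4H/c\rceil,\qquad \sigma=\min\Big\{\frac{\varepsilon}{112\sqrt m},\ \frac1{3J}\big(8000\,\bar n\sqrt{DL}\big)^{-1/k}\Big\}.$$

Call a stochastic matrix $B_w$ *accurate* if $\|B_w-M_w\|_w\le\sigma$.

**Lemma 2:** *Let $1\le j\le J$. Given accurate matrices for $\mathcal W_0,\dots,\mathcal W_{j-1}$, one can construct for every $w\in\mathcal W_j$ a matrix $F_w$ of polynomials of degree at most $K$ such that, at the true one-letter matrices,*

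$$\|F_w-M_w\|_w\le b:=\frac{\sigma}{1600\,\bar n\sqrt D}.$$

The exact product has degree $2^j$, which can be as large as $L$. Our construction is a variant of the recursive error reduction that Chattopadhyay and Liao (2020) developed for derandomization. The choice of norm matters, because it lets the errors from the two halves of a word add in squares. This is what puts the thresholds in the right places.

A polynomial is linear in its monomials, so what remains is a linear regression with a small misspecification. We use an optimal design, as Lattimore, Szepesvári, and Weisz (2020) do for such problems. By the theorem of Kiefer and Wolfowitz (1960), any finite set of vectors $\phi_z\in\mathbb R^D$ carries a distribution whose second-moment matrix $G$ satisfies $\phi_z^{\mathsf T}G^{-1}\phi_z\le D$ for all $z$. The inverse is taken on the span of the vectors.

Let $\delta=\sigma/(24\bar n)$, let $\Lambda=\ln(\bar n^2J\sum_j|\mathcal W_j|)$, and let $C$ be a sufficiently large absolute constant.

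**Sensing rule:** *At stage $0$, sample each row of each one-letter matrix $\lceil C\Lambda/\delta^2\rceil$ times, and let $\hat q$ denote the empirical frequencies. At stage $j=1,\dots,J$, do the following.*

1. *For each $z=(x,w,y)$, where $w\in\mathcal W_j$ has halves $u$ and $v$, let $\omega_z=\sqrt{(B_uB_v)(x,y)}+\sigma$. Let $\phi_z$ be the coefficient vector of $F_w(x,y)/\omega_z$.*
2. *Draw $N_0=\lceil CD\Lambda/\delta^2\rceil$ independent triples $z_i=(x_i,w_i,y_i)$ from the optimal design, and sample $M_{w_i}(x_i,\cdot)$ once for each. Let $Y_i=1/\omega_{z_i}$ if the outcome is $y_i$, and $Y_i=0$ otherwise.*
3. *Estimate $M_w(x,y)$ by $\hat q_z=\omega_zN_0^{-1}\sum_i\phi_z^{\mathsf T}G^{-1}\phi_{z_i}Y_i$.*

*At the end of every stage, form $B_w$ by replacing each estimate $\hat q$ with $\max(0,\hat q-\delta\sigma)$ and normalizing the rows.*

A row that vanishes is replaced by an arbitrary distribution.

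**Lemma 3:** *With probability at least $2/3$, all the matrices $B_w$ are accurate.*

The learner returns an optimal policy for the model in which each $w\in\mathcal W_J$ is an action with transition matrix $B_w$.

**Theorem 1:** *For fixed $k$, $n$, and $\varepsilon$, and all $A\ge2$ and $1\le c\le H$,*

$$N\le A^K\Big(\frac Hc+(A^Kc)^{1/k}\Big)(\log AH)^{O(1)}.$$

## 4 Example

We now describe a problem in which the factor $A^K$ cannot be avoided. It is a combination lock that forgets its progress on several time scales, in a hierarchy reminiscent of the East model (Chung, Diaconis, & Graham, 2001).

Let $t=k-1$, so that $K=2^t$. The lock has states $0,1,\dots,K$, written in binary. There are also two absorbing states, *win* and *lose*. The reward is $1$ in *win* and $0$ elsewhere. One action, *cash*, leads from $K$ to *win* and from every other lock state to *lose*. The combination is a sequence $\theta=(\theta_0,\dots,\theta_{K-1})$ of the other $A-1$ actions.

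Let $1/\eta$ be a positive even integer. When an action other than *cash* is taken in a lock state, independent coins are tossed in the following order.

1. For $j=0,\dots,t$, coin $j$ fires with probability $\lambda_j$ and sets bits $0,\dots,j$ of the state to zero. Here $\lambda_j=\eta^j/4$ for $j<t$, and $\lambda_t=1/(4c)$.
2. An advance coin fires with probability $\eta/4$. If it fires, the state is $i<K$, and the action is $\theta_i$, then the state becomes $i+1$.

The *null lock* is the same except that it never advances.

**Lemma 4:** *(a) For each $\theta$ there is a word of length $\eta^{-t}$ and an event of probability at least $8\eta\,32^{-K}$, independent of coin $t$, on which the word leads from any lock state to $K$ unless coin $t$ fires.*

*(b) Fix any starting state and any word, and let $\theta$ be uniformly random. When driven by the same coins, the lock and the null lock end in different states with probability at most*

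$$\zeta=2(K-1)\eta+\frac{c\,\eta^k}{(A-1)^K}.$$

We will take $\eta$ of order $H^{-1/k}$. A controller that knows the combination then reaches $K$ with probability of order $c/H$ in $c$ steps. It senses to find out whether it has succeeded, and cashes when it has. A learner has two options. It can watch for partial progress, which is visible about once in $1/\eta$ trials. Or it can guess all $K$ actions together, and test each guess with about $H/c$ trials. Part (b) says that nothing else does better.

**Theorem 2:** *Fix $k$ and let $n\ge K+3$. There are constants $A_0$ and $H_0$, depending only on $k$, such that for $A\ge A_0$, $H\ge H_0$, and $1\le c\le H/800$,*

$$N=\Omega_k\big(\min\{A^KH/c,\ H^{1/k}\}\big).$$

*For $k=1$, the stronger bound $N=\Omega(AH/c)$ holds.*

Comparing the two theorems gives our main result.

**Corollary:** *Fix $k$, $n\ge K+3$, and $\varepsilon$. Suppose $A\ge A_0$, $H$ is sufficiently large, and*

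$$A^KH^{1-1/k}\ \le\ c\ \le\ (H^k/A^K)^{1/(k+1)}.$$

*Then $N$ equals $A^KH/c$ up to a factor $(\log H)^{O(1)}$. In particular, this holds for $c=H^\beta$ with $1-\frac1k<\beta<1-\frac1{k+1}$, whenever $A_0\le A\le H^\nu$ for a sufficiently small $\nu>0$ depending on $\beta$.*

The thresholds have a simple interpretation. A repetition of about $H/c$ steps can be nested $k-1=\lfloor\log c/\log(H/c)\rfloor$ times inside a sensing interval of length $c$. Each level of nesting doubles the number of actions that must be right before anything becomes visible. Lemma 2 shows that no system can hide more than this.

## 5 Conclusion

We have determined the amount of sensing needed to learn mixed open-loop and closed-loop control, for a fixed number of states and a moderate number of actions, outside windows around the thresholds $H^{1-1/k}$.

Several questions remain. Our bounds do not meet inside these windows or when $A$ is a large power of $H$. The exponent of the logarithm grows with $n$, as $O(n^4)$. The learner also examines every word in $\mathcal W_J$ when it chooses its trials. It would be interesting to know whether a pruning rule based on the value of information can reduce this search while preserving the bound on sensing.

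## Appendix

We begin with two facts about perturbed Markov chains. For a stochastic matrix $Q$ on $S\cup\{\top,\bot\}$ with $\top$ and $\bot$ absorbing, let

$$U_Q(x)=H\Pr_x(\text{reach }\top)-c\sum_{i\ge1}Q^i(x,S).$$

If row $x$ of $Q$ is $M_w(x,\cdot)$, where $w$ is the word that $\pi$ assigns to $x$, then $U_Q=V^\pi$.

**Lemma 5:** *Suppose $U_Q\ge-H$, and $Q^i(x,\cdot)$ and $Q'^i(x,\cdot)$ are within total variation $\xi\le1/4$ for all $x$ and all $i\le m$. Then $|U_{Q'}-U_Q|\le28H\xi$.*

**Proof:** The terms $Q^i(x,S)$ are nonincreasing and sum to at most $2H/c$. Hence $Q^m(x,S)\le1/2$ and $Q'^m(x,S)\le3/4$. Therefore the map

$$f\mapsto HQ'^m(x,\top)-c\sum_{i=1}^mQ'^i(x,S)+\sum_{y\in S}Q'^m(x,y)f(y)$$

is a contraction with modulus $3/4$ and fixed point $U_{Q'}$. The corresponding map for $Q$ fixes $U_Q\in[-H,H]$. So the displayed map moves $U_Q$ by at most $2H\xi+cm\xi\le7H\xi$, and the claim follows. $\square$

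**Lemma 6:** *Consider two Markov chains with the same initial law, at most $W$ states, and at most $T$ steps, where $T\ge2$. Suppose their transition matrices satisfy $|P_s-P_s'|\le\rho\min(P_s,P_s')+\tau$ entrywise at every step $s$. Then their final laws are within total variation $\rho\,O(W\ln T)^W+TW\tau$.*

**Proof:** For a chain $X_s$ and a $[0,1]$-valued function of its final state, let $Z_s=h_s(X_s)$ be the conditional expectation of that function. Let $\Gamma_W$ be the supremum of the *variation* $\sum_s\mathbb E|Z_s-Z_{s-1}|$ over all such chains and functions.

Interpolate linearly between $P_s$ and $P_s'$. If $\mu_s$ is the law of $X_s$ in the interpolated chain, the derivative of the final expectation is

$$\sum_{s,x,y}\mu_{s-1}(x)\,(P_s'-P_s)(x,y)\,[h_s(y)-h_{s-1}(x)].$$

Its absolute value is at most $\rho\Gamma_W+TW\tau$. It remains to show that $\Gamma_W\le O(W\ln T)^W$. We use induction on $W$, starting from $\Gamma_1=0$.

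Let $f_s(x)$ be a most likely successor of $x$ at step $s$. If $f_s$ is not injective, set $\kappa_s=1$ and $C_s=f_s$. Otherwise set $\kappa_s=\max_x[1-P_s(x,f_s(x))]$, and obtain $C_s$ from $f_s$ by redirecting a maximizing $x$ to its most likely other successor. In both cases $C_s$ is not injective, and $P_s(x,C_s(x))\ge\kappa_s/W$ for all $x$. With $\alpha_s=\kappa_s/(2W)$, we can thus write

$$P_s=\alpha_sC_s+(1-\alpha_s)P_s^\circ,\qquad P_s\le2(1-\alpha_s)P_s^\circ,\qquad P_s^\circ\le2P_s,$$

with $P_s^\circ$ stochastic. Form a random chain by choosing independently at each step $C_s$, with probability $\alpha_s$, or else $P_s^\circ$.

The original variation is at most four times the expected variation of the random chain. Indeed, term $s$ is linear in $\mu_{s-1}$ and convex in $h_s$, so Jensen's inequality applies to the choices at the other steps. Centering $h_s$ at $P_s^\circ h_s$ instead of $P_sh_s$ costs a factor of two. Replacing $P_s$ by $(1-\alpha_s)P_s^\circ$ costs another.

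Let $\ell=6W\ln T$. Except with probability $T^2e^{-\ell/(2W)}=1/T$, every interval with $\sum\kappa_s>\ell$ contains a chosen $C_s$. The exceptional case contributes at most $1$ to the expected variation. Fix any other set of choices, and cut the chain after each chosen $C_s$. These steps are deterministic and contribute nothing.

In one of the resulting segments, call a remaining step a *jump* if $X_s\ne f_s(X_{s-1})$. A jump has conditional probability at most $2\kappa_s$. The increment of $Z$ has conditional mean zero, and it takes a single value when there is no jump. Hence

$$\mathbb E|Z_s-Z_{s-1}|\le2\,\mathbb E[|Z_s-Z_{s-1}|;\text{jump at }s].$$

Let $\Delta$ be the change in $Z$ over the whole segment. Compare both $Z_s$ and $Z_{s-1}$ with the value at the start of the segment. By conditional Jensen, the right side is at most $2\mathbb E[|\Delta|;\text{jump at }s]+4\kappa_s\mathbb E|\Delta|$. The number of jumps in the segment exceeds $5\ell$ with probability at most $e^{2(e-1)\ell-5\ell}\le T^{-6}$. So the variation within the segment is at most $14\ell\,\mathbb E|\Delta|+2T^{-5}$.

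At each cut the chain lies in the image of some $C_s$, which has at most $W-1$ states. Allowing for the first and last segments, the sum of $\mathbb E|\Delta|$ over segments is at most $\Gamma_{W-1}+2$. Thus $\Gamma_W\le4[14\ell(\Gamma_{W-1}+2)+3]$, which completes the induction. $\square$

**Proof of Lemma 1:** Modify an optimal policy by sensing after every $L$ consecutive control actions and ignoring the result. This costs at most $c\gamma^L/(1-\gamma^L)\le cH/L\le\varepsilon H/4$. An optimal stationary policy for the finite MDP with length bound $L$ does at least as well. Pad its words with blanks to length $L$.

For $j=0,\dots,J$ in turn, classify the aligned blocks of length $2^j$ in the current words by their matrices. Two blocks are in the same class if each pair of corresponding entries lies below $\tau$, or lies in a common interval $[\tau(1+\rho)^i,\tau(1+\rho)^{i+1})$. There are at most $R=O(\rho^{-1}\ln(1/\tau))^{\bar n^2}$ classes. Replace every block by a fixed representative of its class, chosen from the current blocks. This introduces no new shorter blocks, so the final words are $R$-simple.

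The execution of $i\le m$ words of the policy is a Markov chain on pairs (last observed state, current state). It has one step for each block and one deterministic step for each observation. Lemma 6 applies with $W=\bar n^2$ and $T=m(L+1)$. For fixed $n$ and $\varepsilon$, we can choose $1/\rho=(\log H)^{O(1)}$ and $1/\tau=H^{O(1)}$ so that each of the $J+1$ passes changes the final law by at most $\varepsilon/(112(J+1))$. Then $R=(\log H)^{O(1)}$, and by Lemma 5 the value falls by at most a further $\varepsilon H/4$. $\square$

**Proof of Lemma 2:** For $w=uv$, the norms have two properties:

$$\|EE'\|_w\le\|E\|_u\|E'\|_v,\tag{1}$$

$$\|EM_v+M_uE'\|_w^2\le\|E\|_u^2+\|E'\|_v^2\quad\text{if the rows of }E'\text{ sum to zero}.\tag{2}$$

To see them, start at $x$, and let $X$ and $X'$ be the states after $u$ and after $uv$. Let $\chi=E(x,X)/M_u(x,X)$ and $\chi'=E'(X,X')/M_v(X,X')$. Dividing row $x$ of the two left-hand matrices by $M_w(x,\cdot)$ gives $\mathbb E[\chi\chi'\mid X']$ and $\mathbb E[\chi+\chi'\mid X']$. Both properties follow from Jensen's inequality. For (2) we also use $\mathbb E[\chi'\mid X]=0$.

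Define

$$e_{i,l}=\sigma(3J\sigma)^i(\sqrt2+2/J)^l.$$

Since $(\sqrt2+2/J)^J\le5\sqrt L$, the choice of $\sigma$ gives $e_{k,l}\le b<\sigma$ for all $l\le J$. For $w\in\mathcal W_l$, define a polynomial matrix $F_w^i$ as follows. If $e_{i,l}\ge\sigma$, which includes the case $i=0$, let $F^i_w=B_w$. Otherwise, if $w$ is a single letter, let $F_w^i$ be its matrix of indeterminates. In the remaining case, let $u$ and $v$ be the halves of $w$, and set

$$F_w^i=F_u^{i-1}F_v^{i-1}+(F_u^i-F_u^{i-1})B_v+B_u(F_v^i-F_v^{i-1}).$$

By induction, $F_w^i$ has degree at most $2^{i-1}$ for $i\ge1$, and its rows sum to one at the true matrices. We take $F_w=F_w^k$, which uses $B$ only for shorter words.

Let $E_w^i=M_w-F_w^i$ at the true matrices. We claim that $\|E_w^i\|_w\le\min(\sigma,e_{i,l})$. This is immediate in the first two cases of the definition. In the third, substituting $B=M-E^0$ gives

$$E_w^i=(E_u^iM_v+M_uE_v^i)-E_u^iE_v^0-E_u^0E_v^i+E_u^{i-1}E_v^0+E_u^0E_v^{i-1}-E_u^{i-1}E_v^{i-1}.$$

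By (1), (2), and induction on $l$,

$$\|E_w^i\|_w\le(\sqrt2+2\sigma)e_{i,l-1}+3\sigma e_{i-1,l-1}\le(\sqrt2+2/J)e_{i,l-1}=e_{i,l}.$$

Here we used $2\sigma\le1/J$ and $3\sigma e_{i-1,l-1}=e_{i,l-1}/J$. $\square$

**Proof of Lemma 3:** Write $q_z=M_w(x,y)$. We show that if the earlier stages succeeded, then with probability at least $1-1/(3(J+1))$ a stage satisfies

$$|\hat q_z-q_z|\le\delta(\sqrt{q_z}+\sigma)\quad\text{for all }z.\tag{3}$$

At stage $0$, this is Bernstein's inequality and a union bound.

At a later stage, (1) gives $\|B_uB_v-M_w\|_w\le3\sigma$. Hence $|\sqrt{(B_uB_v)(x,y)}-\sqrt{q_z}|\le3\sigma$, and so $\omega_z$ and $\sqrt{q_z}+\sigma$ are within a factor of four of each other. Let $\vartheta$ be the vector of monomials evaluated at the true matrices. By Lemma 2,

$$|q_z/\omega_z-\phi_z^{\mathsf T}\vartheta|\le4b.$$

The coefficient $\phi_z^{\mathsf T}G^{-1}\phi_{z_i}$ has second moment at most $D$ and absolute value at most $D$. Consequently the mean of $\hat q_z/\omega_z$ differs from $q_z/\omega_z$ by at most $4b\sqrt D+4b\le\delta/8$.

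Also, $\mathbb E[Y_i^2\mid z_i]=q_{z_i}/\omega_{z_i}^2\le16$ and $Y_i\le1/\sigma$. Each summand $\phi_z^{\mathsf T}G^{-1}\phi_{z_i}Y_i$ therefore has second moment at most $16D$ and absolute value at most $D/\sigma$. Since $\delta\le\sigma$, Bernstein's inequality and a union bound show that, with the required probability, every $\hat q_z/\omega_z$ is within $\delta/8$ of its mean. This proves (3).

Now let $\tilde q=\max(0,\hat q-\delta\sigma)$. By (3), $\tilde q-q\le\delta\sqrt q$, and

$$q-\tilde q\le\delta\sqrt q+\min(q,2\delta\sigma)\le(\delta+\sqrt{2\delta\sigma})\sqrt q.$$

In each row, therefore, $\chi^2:=\sum(\tilde q-q)^2/q\le6\bar n\delta\sigma=\sigma^2/4$. The row sum $\Sigma$ of $\tilde q$ satisfies $|\Sigma-1|\le\chi\le1/2$. After normalization, the squared error is $(\chi^2-(\Sigma-1)^2)/\Sigma^2\le\sigma^2$. $\square$

**Proof of Theorem 1:** Suppose all the $B_w$ are accurate. Relative entropy is at most the $\chi^2$ divergence. By the chain rule and Pinsker's inequality, for any policy with words in $\mathcal W_J$, the true and estimated laws after $i\le m$ words are within total variation $\sigma\sqrt m\le\varepsilon/112$. By Lemma 5, if the value of the policy is at least $-H$ everywhere in one model, then its values in the two models differ by at most $\varepsilon H/4$.

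The policy of Lemma 1 thus has estimated value at least $V-3\varepsilon H/4\ge-H$. The estimated model is a finite stochastic shortest path problem. Some policy terminates with probability one, and every policy that does not has value $-\infty$ at some state. Such a problem has a stationary policy that is optimal at all states (Bertsekas & Tsitsiklis, 1991). Its estimated value is at least $V-3\varepsilon H/4$, so its true value is at least $V-\varepsilon H$.

The number of trials is $O(JD\Lambda\bar n^2/\sigma^2)$. For fixed $k$, $n$, and $\varepsilon$, we have $D=O(A^K)$, $L=O(c)$, $J\Lambda=(\log AH)^{O(1)}$, and $\sigma^{-2}=O(H/c+J^2(A^Kc)^{1/k})$. $\square$

**Proof of Lemma 4(a):** Let $w_0(i)=\theta_i$. For $i<K$ divisible by $2^{j+1}$ and $j<t$, let $w_{j+1}(i)$ consist of $1/(2\eta)$ repetitions of $w_j(i)\,w_j(i+2^j)$. Then $w_j(i)$ has length $\eta^{-j}$.

Call an execution of $w_0(i)$ *good* if the advance coin fires. Call an execution of $w_{j+1}(i)$ good if, in some repetition, both halves are good and coin $j$ does not fire. Goodness of $w_j(i)$ depends only on the advance coin and the coins below $j$.

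Coins below $j$ cannot move the state down past a multiple of $2^j$. It follows by induction that a good execution of $w_j(i)$, during which no coin numbered $j$ or higher fires, takes any state at least $i$ to a state at least $i+2^j$.

Let $q_j=8\eta\,32^{-2^j}$. An execution of $w_0(i)$ is good with probability $q_0$. Coin $j<t$ stays silent during one repetition with probability at least $1-2\eta^{-j}\lambda_j=1/2$. By induction, $w_{j+1}(i)$ is good with probability at least

$$1-(1-q_j^2/2)^{1/(2\eta)}\ge q_j^2/(8\eta)=q_{j+1}.$$

The required word is $w_t(0)$. $\square$

**Proof of Lemma 4(b):** We may assume that the start $x$ is a lock state and that the word does not contain *cash*, since the outcome of the first *cash* is determined by the state before it. The *path* lists the state after every coin. The null path never lies above the true path, because erasing bits is monotone.

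For $i>0$, let $v(i)$ be the position of the lowest nonzero bit of $i$, and let $s(i)$ count its nonzero bits, with $s(0)=0$. Then $s(i)-s(i-1)=1-v(i)$, so

$$\frac{\eta/4}{\lambda_{v(i)}}=\eta^{s(i)-s(i-1)}\quad(0<i<K),\qquad\frac{\eta/4}{\lambda_{v(K)}}=c\eta.\tag{4}$$

The numbers $i\pm2^{v(i)}$ are consecutive multiples of $2^{v(i)+1}$. This gives the following fact.

$(*)$ *If a coin numbered $v(i)$ or higher fires, or the path is at or above $i+2^{v(i)}$, then the path cannot later be at $i$ without first visiting a state at or below $i-2^{v(i)}$.*

Suppose the path visits a state at or below $a$, and at a later moment is at $y>a$. For $a<i\le y$, let $\tau_i$ be the step of its last advance from $i-1$ to $i$ up to that moment. These times increase with $i$, and the path stays at or above $i$ from $\tau_i$ until that moment. By $(*)$, coin $v(i)$ is silent between $\tau_i$ and $\tau_{i+1}$. Likewise, coin $v(y)$ is silent between $\tau_y$ and that moment.

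We take union bounds over these times. Each advance contributes a factor $\eta/4$. Summing over the length of a gap in which coin $j$ is silent contributes at most $1/\lambda_j$.

If the two locks end in different states, then the true lock ends at some $y>0$. Let $v=v(y)$. There are two cases.

*The path visits a state at or below $a=y-2^v$.* The union bound gives $\prod_{i=a+1}^y\eta/(4\lambda_{v(i)})$. For $y<K$, this equals $\eta^{s(y)-s(a)}=\eta$ by (4). For $y=K$, it equals $c\eta^{t+1}$. In that case the action at step $\tau_i$ must also equal $\theta_{i-1}$ for each of the $K$ values of $i$, which contributes a factor $(A-1)^{-K}$.

*The path stays above $y-2^v$.* By $(*)$, we have $x<y+2^v$, and no coin numbered $v$ or higher fires. If $x\ge y$, then the null path stays at or above $y$, and so it also ends at $y$. Hence $x<y$.

Consider the path up to its first arrival at $y$, and let $j$ be the least nonnegative integer such that it stays above $y-2^{j+1}$. Then $j<v$, and the path visits a state at or below $a=y-2^j$. Coin $j=v(a)$ is silent from the start, since it would send the path to $y-2^{j+1}$. Sum over the initial gap and the gaps between advances. The bound is

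$$\prod_{i=a}^{y-1}\frac{\eta}{4\lambda_{v(i)}}=\eta^{s(y-1)-s(y-1-2^j)}=\eta.$$

There are $v(y)$ choices of $j$, and $\sum_{y=1}^Kv(y)=K-1$. Adding the two cases over all $y$ gives $\zeta$. $\square$

**Proof of Theorem 2:** Make any extra states absorbing, with zero reward. Choose $1/\eta$ to be the largest even integer with $\eta^k\ge100\cdot32^K/H$. For a constant $C_k\ge1$,

$$\zeta\le C_k\Big[(K-1)H^{-1/k}+\frac{c}{A^KH}\Big].$$

First suppose that $c\ge80C_k(K-1)H^{1-1/k}$, which always holds when $k=1$. Then $\eta^{-t}\le c$. For $A\ge A_0$, we also have $\zeta\le c/(40H)$.

A controller that knows $\theta$ can work in rounds. In each round it repeats the word of Lemma 4(a) $\lceil c\eta^t\rceil$ times, senses, and cashes if it sees $K$. A round takes at most $2c$ steps before sensing, so coin $t$ stays silent with probability at least $1/2$. A round therefore succeeds with probability at least $\frac12(1-e^{-800c/H})\ge200c/H$. The expected sensing cost is at most $H/200$, and the expected time to reach *win* is at most $H/100+1$. Since $\gamma^sH\ge H-s$, it follows that $V(0)\ge0.98H$.

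Next consider a policy chosen independently of $\theta$. Started at $0$ in the null lock, it behaves deterministically. Let $I=\lfloor1/(20\zeta)\rfloor\ge H/c$, and let $\tau$ be the time of its $I$th sensing action there, or infinity if there is none. In the true lock with random $\theta$, Lemma 4(b) shows that one of the first $I$ observations differs from the null observation with probability at most $1/20$.

If none differs, the policy pays at least $cI\gamma^\tau\ge H\gamma^\tau$, which cancels all reward from time $\tau$ onward. At each earlier time, the probability that the observations so far agree and the state is *win* is at most $\zeta$. So $V^\pi(0)$ is bounded above by a nonnegative function of $\theta$ whose mean is at most $H/20+\zeta H\le H/10$. By Markov's inequality, $V^\pi(0)\ge0.88H$ with probability at most $1/8$.

Finally, run a learner on the null lock and on the true lock, with the same random choices and coins. The rewards in a trial are determined by its start, word, and final state. In the null run, each trial is chosen independently of $\theta$ and of that trial's coins. By Lemma 4(b), the two runs differ with probability at most $N\zeta$. The policy returned by the null run is independent of $\theta$. Therefore $2/3\le1/8+N\zeta$, and $N\ge1/(2\zeta)$. This proves the theorem under our supposition, including the stronger bound for $k=1$.

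If instead $c<80C_k(K-1)H^{1-1/k}$, then the bound for $k=1$ gives $N=\Omega(H/c)=\Omega_k(H^{1/k})$. $\square$
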